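# Optimal Finite-Sample Bounds for Relative Entropy Model Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Entropy Model Policy Search (REMPS) learns a policy and an environment configuration by tilting the current stationary distribution inside a KL ball of radius $\kappa$ and projecting the result onto a model class. Its known single-step guarantee decays more slowly than $N^{-1/4}$ in the sample size $N$, needs a moment condition, and has sample-dependent constants. In this paper, we determine the minimax error of this step. With a projection in total variation, we obtain an estimation error of order $\sqrt{\kappa/N}$ and a smaller approximation error, with no moment condition. A lower bound matches the dependence on every parameter up to a universal constant. For the original likelihood projection, we prove a rate that reaches $\widetilde{\mathcal O}(N^{-1/2})$ for bounded log-density ratios, and we show that this projection cannot attain the optimal guarantee in general.

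## 1. Introduction

Reinforcement learning usually takes the environment as given. In a *Configurable Markov Decision Process* (Conf-MDP, Metelli et al., 2018), part of the dynamics can be chosen along with the policy. *Relative Entropy Model Policy Search* (REMPS, Metelli et al., 2019) adapts REPS (Peters et al., 2010) to this setting. Each step finds the best distribution $d'$ in a KL trust region and then fits a policy-configuration pair to it by weighted maximum likelihood.

The main theorem of Metelli et al. (2019) bounds the performance lost with respect to $d'$ by an approximation error plus $\widetilde{\mathcal O}(N^{-(\alpha-1)/(2\alpha)})$, where $\alpha<2$. Its constants depend on the sample and grow as $\kappa\to0$. We know of no later improvement. Pacchiano et al. (2021) analyze tabular REPS, where there is no projection onto a restricted class.

Two other lines of work are close to ours. The first estimates a single number. Li (2026) characterizes the distribution-free sample complexity of the optimal value over a divergence ball. Block & Shetty (2026), building on Chatterjee & Diaconis (2018), do so for partition functions. For the KL divergence, these complexities are exponential in the inverse accuracy, and the logarithmic branch of our rate is their counterpart. Our truncation of the weights also appears in these works.

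The second line is off-policy learning with pessimistic or clipped importance weights (Swaminathan & Joachims, 2015; Jin et al., 2022; Gabbianelli et al., 2024; Sakhi et al., 2024). If a bound $B$ on the density ratio of $d'$ is known, clipping at $B$ gives an error of order $\sqrt{Bv/N}$ for a class of dimension $v$. This rate is not optimal here. When the KL constraint is active, we improve it by the factor $\sqrt{\kappa/\log(eB)}$, without knowing $B$.

Our contribution has three parts: an upper bound for REMPS with a new projection, a matching lower bound for all learners, and a sharper analysis of the unmodified algorithm. Section 2 fixes the notation, Section 3 describes the algorithm, Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the proofs.

## 2. Preliminaries

A Conf-MDP has a state space $\mathcal S$, an action space $\mathcal A$, a reward $r$ on $\mathcal X=\mathcal S\times\mathcal A\times\mathcal S$, a policy space $\Pi$ and a configuration space $\mathcal P$. Each pair $(\pi,p)$ induces a (discounted) stationary distribution $d_{\pi,p}$ on $\mathcal X$. We write $\mathcal D$ for the set of their densities with respect to a common $\sigma$-finite measure, so that choosing $f\in\mathcal D$ means choosing a pair. The performance of a distribution $d$ is $J_d=\mathbb E_{X\sim d}[r(X)]$.

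Let $d_0\in\mathcal D$ be the current distribution. The learner observes $(x_i,r(x_i))_{i=1}^N$, with the $x_i$ drawn i.i.d. from $d_0$. We write $P$ for expectation under $d_0$ and $P_N$ for the sample average. We set $u_f=f/d_0$ on $\{d_0>0\}$ and $\mathrm{TV}(d,f)=\frac12\|d-f\|_1$. The symbols $c,C$ denote positive universal constants that may change between occurrences. We adopt the usual measurability conventions for suprema of empirical processes.

## 3. REMPS with Total Variation Projection

### 3.1. Optimization

For an inverse temperature $\lambda\ge0$, define
$$w_\lambda=\frac{e^{\lambda r}}{Pe^{\lambda r}},\qquad \widetilde w_\lambda=\frac{e^{\lambda r}}{P_Ne^{\lambda r}},\qquad d_\lambda=w_\lambda d_0 .$$
The quantities $J_{d_\lambda}$, $P[w_\lambda\log w_\lambda]$ and $P_N[\widetilde w_\lambda\log\widetilde w_\lambda]$ are continuous and nondecreasing in $\lambda$. Given $\kappa>0$, let
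$$\lambda^*=\sup\{\lambda:P[w_\lambda\log w_\lambda]\le\kappa\},\qquad \widetilde\lambda=\sup\{\lambda:P_N[\widetilde w_\lambda\log\widetilde w_\lambda]\le\kappa\}.$$
Then $d'=d_{\lambda^*}$ maximizes $J_d$ subject to $D_{\rm KL}(d\|d_0)\le\kappa$, and the empirical dual of REMPS returns the temperature $1/\widetilde\lambda$ (Metelli et al., 2019, Section 3.1).

At $\lambda=\infty$, weights are defined as pointwise limits. If $\lambda^*=\infty$, the reward has an atom at its essential supremum $r^*$, and $d'$ is $d_0$ conditioned on $\{r=r^*\}$. The norm $\|w_\lambda\|_\infty=1/Pe^{\lambda(r-r^*)}$ is nondecreasing in $\lambda$. For bounded rewards, $\|w_{\lambda^*}\|_\infty$ is always finite.

### 3.2. Projection

The projection covered by the theorem of Metelli et al. (2019), which they call $\mathrm{PROJ}_d$, is
$$\widetilde f\in\arg\max_{f\in\mathcal D}P_N[\widetilde w_{\widetilde\lambda}\log f].\tag{1}$$
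It requires the densities in $\mathcal D$. Since $d_0\in\mathcal D$, the ratios $u_f$ are then available as well. We can therefore estimate $\mathrm{TV}(d_\lambda,f)=P(w_\lambda-u_f)_+$ directly:
$$\widetilde T_\lambda(f)=P_N(\widetilde w_\lambda-u_f)_+-\big[P_N(1-u_f)_+-\mathrm{TV}(d_0,f)\big].\tag{2}$$
The bracket is a mean-zero control variate that does not involve the reward. Fitting a tilted target in total variation was proposed for language models by Go et al. (2023).

> **Algorithm 1.** One step of TV-REMPS
>
> 1. Draw $N$ samples from $d_0$.
> 2. (*Optimization*) Compute $\widetilde\lambda$.
> 3. (*Projection*) Maximize $P_N[\widetilde w_\lambda r]-2r_{\max}\widetilde T_\lambda(f)$ over $\lambda\in[0,\widetilde\lambda]$ and $f\in\mathcal D$. Return the maximizing $\widehat f$.

For each $\lambda$, step 3 is a projection in estimated total variation. The only numerical inputs are $\kappa$ and the reward bound $r_{\max}$. An approximate maximizer may be used, in which case its suboptimality is added to the bound.

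## 4. Theoretical Analysis

We first recall the existing bound (Section 4.1). We then give the new upper bound (Section 4.2) and the lower bound (Section 4.3), and finally return to the likelihood projection (Section 4.4). We use two assumptions.

**Assumption 4.1.** *(Bounded reward) $|r|\le r_{\max}$ on $\mathcal X$.*

**Assumption 4.2.** *(Finite pseudo-dimension) The pseudo-dimension of $\mathcal D$ is at most an integer $v\ge1$.*

Both are implied by the assumptions of Metelli et al. (2019), who bound the pseudo-dimension of $\{w_\lambda\log f\}$, among other classes.

### 4.1. The Existing Bound

Metelli et al. (2019) also assume that, for some $\beta\in(1,2)$ and $D<\infty$,
$$\|w_\lambda\|_{L^\beta(P)}\le D\quad\text{and}\quad\|w_\lambda\log f\|_{L^\beta(P)}\le D\qquad\text{for all }\lambda\text{ and }f\in\mathcal D.\tag{M}$$
Their Theorem 4.1 states that, for $\alpha\in(1,\beta)$ and with high probability,
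$$J_{d'}-J_{\widetilde f}\le r_{\max}\sqrt{2A}+\widetilde{\mathcal O}\big(N^{-\frac{\alpha-1}{2\alpha}}\big),\qquad A=\sup_{\lambda}\inf_{f\in\mathcal D}D_{\rm KL}(d_\lambda\|f).\tag{3}$$
The hidden constants contain $1/\kappa$ and the empirical versions of the moments in (M). Condition (M) is restrictive, as it excludes all continuously distributed rewards.

**Proposition 4.1.** *Under Assumption 4.1 and (M), $P(r=r^*)\ge D^{-\beta/(\beta-1)}$. Hence $\|w_\lambda\|_\infty\le D^{\beta/(\beta-1)}$ for all $\lambda\in[0,\infty]$.*

### 4.2. Finite-sample Analysis

For $\delta\in(0,1)$ and $t\ge1$, define
$$\epsilon=\frac{v+\log(1/\delta)}N,\qquad h(t)=\min\Big\{1,\frac{\kappa}{\log(et)}\Big\},\qquad a_\kappa=\sup_{\lambda\le\lambda^*}\inf_{f\in\mathcal D}\|d_\lambda-f\|_1 .$$

**Theorem 4.1.** *(Finite-Sample Bound) Let Assumptions 4.1 and 4.2 hold, and let $B\ge\|d'/d_0\|_\infty$. With probability at least $1-\delta$, Algorithm 1 satisfies*
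$$J_{d'}-J_{\widehat f}\le\underbrace{r_{\max}\,a_\kappa}_{\text{approximation error}}+\underbrace{C\,r_{\max}\,\mathcal E}_{\text{estimation error}},$$
*where*
$$\mathcal E=\min\Big\{\sqrt{B\,h(B)\,\epsilon},\ h(\kappa/\epsilon)\Big\}\ \text{ if }\epsilon\le\kappa,\qquad \mathcal E=\epsilon\ \text{ otherwise}.$$
*If the bracket in (2) is dropped, so that densities are evaluated only at the sample points, the bound holds with $\mathcal E+\sqrt\epsilon$ in place of $\mathcal E$.*

*Proof Sketch.* We truncate the weights at a level $b$, in the analysis only. The KL constraint and the monotonicity of the weights in $r$ give a common envelope of small variance (Lemma A.2), and hence a uniform deviation bound without logarithms (Lemma A.3). The truncated mass is small even when $\widetilde\lambda$ overshoots $\lambda^*$ (Lemma A.4). It follows that the objective of Algorithm 1 is at most $J_f$, up to a common shift and the estimation error. A duality argument then shows that the objective is large at $\lambda=\min\{\lambda^*,\widetilde\lambda\}$. □

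Theorem 4.1 improves both terms of (3). Pinsker's inequality gives $a_\kappa\le\sqrt{2A}$, and $a_\kappa$ involves only tilts inside the trust region. The estimation error is deterministic, decays as $N^{-1/2}$, and scales as $\sqrt\kappa$ for small $\kappa\ge\epsilon$. Condition (M) is not needed. When it holds, Proposition 4.1 supplies a value of $B$.

### 4.3. Lower Bound

**Theorem 4.2.** *(Minimax Lower Bound) Let $v\ge2$, $B\ge2$, $\delta\le1/16$ and $\epsilon\le\min\{\kappa,1/2\}$. There are a Conf-MDP with finitely many states and actions, a current pair, and a family of rewards, all satisfying the hypotheses of Theorem 4.1, with the following property. For every possibly randomized learner that knows everything except $r$ and returns $\widehat f\in\mathcal D$, some reward in the family gives*
$$J_{d'}-J_{\widehat f}\ge r_{\max}\,a_\kappa+c\,r_{\max}\,\mathcal E$$
*with probability greater than $\delta$.*

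Thus the coefficient of $a_\kappa$ cannot be reduced, and $\mathcal E$ has the right order jointly in $N$, $v$, $\delta$, $\kappa$ and $B$.

### 4.4. The Likelihood Projection

We now consider unmodified REMPS, with output $\widetilde f$ given by (1). Let $\widetilde d'=d_{\widetilde\lambda}$ and $\overline B=\max\{\|d'/d_0\|_\infty,\|\widetilde d'/d_0\|_\infty\}$, with $\overline B=\infty$ if $\widetilde d'$ is not a distribution. For $f\in\mathcal D$, define
$$\overline\epsilon=\overline B\,\frac{v\log N+\log(1/\delta)}N,\qquad Y_f=\max\{0,\log u_{\widetilde f},-\log u_f\},\qquad M_\beta(f)=\big(P_N[\widetilde w_{\widetilde\lambda}Y_f^\beta]\big)^{1/\beta}.$$
The case $\beta=\infty$ is understood as a limit.

**Theorem 4.3.** *(Unmodified REMPS) Let Assumptions 4.1 and 4.2 hold, and let $N\ge3$. With probability at least $1-\delta$, for all $f\in\mathcal D$ and all $\beta\in(1,\infty]$,*
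$$J_{d'}-J_{\widetilde f}\le r_{\max}\sqrt{2D_{\rm KL}(\widetilde d'\|f)}+Cr_{\max}\Big(\sqrt{\overline\epsilon\log N}+\sqrt{M_\beta(f)}\;\overline\epsilon^{\frac{\beta-1}{2\beta}}\Big).$$

Under (M), $\overline B$ is bounded, and Theorem 4.3 gives the rate of (3) at the endpoint $\alpha=\beta$, again with an empirical $\beta$-moment as the constant. For $\beta>2$, the rate is faster than $N^{-1/4}$. If the log-ratios on the sample are bounded or polylogarithmic in $N$, it is $\widetilde{\mathcal O}(N^{-1/2})$. For bounded densities, Metelli et al. (2019, Theorem A.3) obtain $\widetilde{\mathcal O}(N^{-1/4})$.

The next result shows that these exponents are tight. It uses the classical attraction of the likelihood to narrow spikes (see Le Cam, 1990).

**Proposition 4.2.** *For every $\beta\in[1,\infty)$ and all large $N$, there is an instance with $a_\kappa=0$ that satisfies all the assumptions behind (3), with $\kappa$, the pseudo-dimension bound and $D$ universal, and in which the following holds with probability at least $1/2$:*
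$$\widetilde d'\in\mathcal D,\qquad M_\beta(\widetilde d')\le C,\qquad J_{d'}-J_{\widetilde f}\ge c\,r_{\max}N^{-\frac{\beta-1}{2\beta}}.$$
*For $\beta=1$, moreover, $J_{d'}-J_{\widetilde f}\ge r_{\max}\sqrt{2A}+c\,r_{\max}$ on this event.*

For projection (1), therefore, no estimation error that depends only on the parameters of those assumptions can tend to zero. This is why Theorem 4.1 uses a different projection.

## 5. Discussion and Conclusions

We have identified the minimax estimation error of one REMPS step and given a projection that attains it. For the likelihood projection, we have found the exact exponent of $N$ for each empirical moment order.

Like (3), our results concern one step with i.i.d. samples and require access to stationary densities. They do not cover the projections that fit the transition kernel or the policy directly, and we make no claim about computational cost. The lower bound uses misspecified classes and concerns the excess over $r_{\max}a_\kappa$, so it leaves room for faster rates when the class is well specified. Guarantees over many steps are a natural next question.

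## A. Proofs and Derivations

Throughout, we replace $r$ by $(r+r_{\max})/(2r_{\max})\in[0,1]$. This reparametrizes the tilts, leaves both algorithms unchanged, and divides performance differences by $2r_{\max}$. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$, and $\mathrm{kl}$ for the KL divergence between Bernoulli laws. We use two standard facts.

**Fact 1** (van der Vaart & Wellner, 1996, Theorem 2.6.7). Consider a class with pseudo-dimension at most $V\ge1$ and envelope $G$. For every probability measure $Q$ and $t\in(0,1]$, it has an $L^2(Q)$ cover of radius $t\|G\|_{L^2(Q)}$ and size at most $(C/t)^{CV}$.

Pseudo-dimension does not increase under $f\mapsto\phi(x,f(x))$ when $\phi$ is nondecreasing in its second argument. Fact 1 therefore applies to clipped versions of $u_f$ and $\log u_f$.

**Fact 2** (Chernozhukov et al., 2014, Corollary 5.1, combined with Bousquet, 2002). Let $\mathcal G$ have a bounded envelope $G$ and covers as in Fact 1, and let $\sup_{g}Pg^2\le\sigma^2\le PG^2$. With probability at least $1-e^{-s}$,
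$$\sup_{g\in\mathcal G}|(P_N-P)g|\le C\Big(\sigma\sqrt{\ell/N}+\|G\|_\infty\,\ell/N\Big),\qquad \ell=V\log\frac{C\|G\|_{L^2(P)}}\sigma+s.$$

### A.1. Proofs of Section 4.1

*Proof of Proposition 4.1.* For $t>0$, let $E_t=\{r>r^*-t\}$. Hölder's inequality gives $d_\lambda(E_t)\le D\,P(E_t)^{1-1/\beta}$, and $d_\lambda(E_t)\to1$ as $\lambda\to\infty$. Letting $t\downarrow0$ proves the first claim. The second follows from $Pe^{\lambda(r-r^*)}\ge P(r=r^*)$. □

### A.2. Proofs of Section 4.2

Let $\varphi(t)=t\log t-t+1\ge0$ and $\langle y\rangle=1\wedge|y|$. We use the elementary bounds
$$\varphi(t)\ge c\langle\log t\rangle^2,\qquad |t-1|\le e^3\langle\log t\rangle\ \ (t\le e^3),\qquad \varphi(t)\ge\tfrac12t\log(et)\ \ (t\ge e^3).\tag{4}$$
On $[1,\infty)$, $h(t)$ is nonincreasing, $th(t)$ is nondecreasing, and $\log(et)\le2\sqrt t$.

Call $(Q,g)$ *admissible* if it equals $(P,w_\lambda)$ with $\lambda\le\lambda^*$, or $(P_N,\widetilde w_\lambda)$ with $\lambda\le\widetilde\lambda$. In both cases $Qg=1$ and $Q\varphi(g)\le\kappa$. Fix a deterministic $b\ge e$ and set
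$$\Delta_b=\sqrt{b\,h(b)\,\epsilon}+b\epsilon .$$
In the lemmas we assume that $\Delta_b$ is below a small universal constant, so that in particular $\epsilon\le1/128$. Let $\rho$ be $r$ minus a median of $r$ under $P$, and let $\xi_\lambda=\langle\lambda\rho\rangle$.

We will intersect at most ten events, each failing with probability at most $\delta/20$. The conclusions below hold on this intersection.

**Lemma A.1.** *For each $\xi\in\{\rho,-\rho,|\rho|\}$, every set $U=\{\xi\ge t\}$ satisfies $P(U)\le4P_N(U)+32\epsilon$.*

*Proof.* Represent $\xi(x_i)$ as a nonincreasing function of i.i.d. uniform variables $V_i$. Let $s_j=32\epsilon2^j$, for $j\ge0$ with $s_j\le1$. By Chernoff's bound, each interval $[0,s_j]$ contains at least $Ns_j/2$ of the $V_i$, except with total probability
$$\sum_je^{-Ns_j/8}\le2e^{-4N\epsilon}\le\delta/20.$$
If $P(U)>32\epsilon$, choose $j$ with $s_j<P(U)\le2s_j$. Then $P_N(U)\ge s_j/2\ge P(U)/4$. □

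**Lemma A.2.** *There is a deterministic function $G\le Cb$, with $PG^2\le C(bh(b)+b^2\epsilon)$, such that every admissible weight $g$ satisfies $|g\wedge b-1|\le G$. If its parameter $\lambda$ is finite, then also $\xi_\lambda\le G$.*

*Proof.* By taking limits, it suffices to treat finite $\lambda$. The inequality of Lemma A.1 holds with either choice of $Q$ in place of $P_N$.

*Moderate values.* Write $\log g=a+\lambda\rho$. Both $\{\rho\ge0\}$ and $\{\rho\le0\}$ have $Q$-mass at least $1/16$, and $|\log g|\ge|a|$ on one of them. By (4), $Q\langle\log g\rangle^2\le C\kappa$, so $\langle a\rangle^2\le C\kappa$. Since $\xi_\lambda\le\langle\log g\rangle+\langle a\rangle$, we get $Q\xi_\lambda^2\le C\kappa$. Integrating Lemma A.1 over the level sets of $\xi_\lambda^2$ gives
$$P\xi_\lambda^2\le C_0(\kappa+\epsilon)$$
for a universal $C_0$.

Let $\xi^*$ be the supremum of the $\xi_\lambda$ over all finite $\lambda$ satisfying this inequality. It is deterministic. Because $\xi_\lambda$ increases with $\lambda$, monotone convergence gives $P\xi^{*2}\le C_0(\kappa+\epsilon)$. Put $G_0=1\wedge(\xi^*+C\sqrt\kappa)$. Then $\xi_\lambda\le G_0$, $\langle\log g\rangle\le G_0$ and $PG_0^2\le C(h(1)+\epsilon)$. By (4), $|g\wedge b-1|\le e^3G_0$ wherever $g\le e^3$.

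*Large values.* Suppose that $t=g(x)>e^3$, and let $U=\{r\ge r(x)\}$. Since $g\ge t$ on $U$, we have $tQ(U)\le1$ and $\varphi(t)Q(U)\le\kappa$. Hence $Q(U)\le2h(t)/t$. Writing $S(x)=P(r\ge r(x))$, Lemma A.1 yields
$$g(x)\wedge b\le G_1(x):=\sup\{t\in[1,b]:S(x)\le8h(t)/t+32\epsilon\},$$
where $\sup\emptyset=0$. Since $P(S\le y)\le y$, we have $P(G_1>t)\le8h(t\vee1)/(t\vee1)+32\epsilon$. Therefore
$$PG_1^2\le8h(1)+16\int_1^bh(t)\,dt+32b^2\epsilon.$$
Splitting the integral at $\sqrt b$ bounds it by $\sqrt b\log(eb)h(b)+2bh(b)\le4bh(b)$. Take $G=e^3G_0+G_1$. □

Define
$$\Phi(g,f)=(g-u_f)_+-(1-u_f)_+,\qquad \chi_\lambda=\begin{cases}(e^{\lambda\rho}-1-\lambda\rho)/\lambda,&0<\lambda<1,\\-\rho,&1\le\lambda<\infty.\end{cases}$$
The function $\Phi$ is nondecreasing and 1-Lipschitz in $g$. Moreover,
$$P(g-u_f)_+=\mathrm{TV}(d_0,f)+P\Phi(g,f),\qquad \widetilde T_\lambda(f)=\mathrm{TV}(d_0,f)+P_N\Phi(\widetilde w_\lambda,f).\tag{5}$$

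**Lemma A.3.** *For all admissible $g$, all $f\in\mathcal D$ and all finite $\lambda\in(0,\lambda^*]$, each of the functions*
$$F\in\{\,g\wedge b-1,\ \ (g\wedge b-1)r,\ \ \Phi(g\wedge b,f),\ \ \chi_\lambda\,\}$$
*satisfies $|(P_N-P)F|\le C\Delta_b$.*

*Proof.* Let $\Gamma$ be the deterministic class of functions $\gamma=e^{a+\lambda r}\wedge b$ with $|\gamma-1|\le G$. Its pseudo-dimension is at most 2. The classes $\{\gamma-1\}$, $\{(\gamma-1)r\}$ and $\{\Phi(\gamma,f)\}$ have envelope $G$.

The value of $\Phi(\gamma,f)$ is unchanged when $u_f-1$ is clipped to $[-G,G]$, and it is 1-Lipschitz in each of $\gamma$ and $u_f$. Taking products of covers, all three classes have covers as in Fact 1 with $V\le Cv$.

Next, $|\chi_\lambda|\le\xi_\lambda$, because $|\rho|\le1$. The family $(\chi_\lambda)_{\lambda<1}$ is pointwise nondecreasing in $\lambda$, so its pseudo-dimension is at most 1. Thus $\{\chi_\lambda:\xi_\lambda\le G\}$ also has envelope $G$ and such covers.

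Apply Fact 2 to the four classes with $\sigma=\|G\|_{L^2(P)}$, and use Lemma A.2. Weights with $\lambda=\infty$ follow by bounded convergence. □

**Lemma A.4.** *Every admissible pair satisfies $Q(g-b)_+\le\tau$, where*

*(i) $\tau=\kappa/\log b$ for any $b\ge e$;*

*(ii) $\tau=C\Delta_b$ if $b=6B$.*

*Proof.* Part (i) follows from $\varphi(t)\ge(t-b)_+\log b$, which holds by convexity.

For (ii), first let $\lambda\le\lambda^*$. Then $w_\lambda\le B$ almost surely, so $|P_Nw_\lambda-1|\le C\Delta_b\le1/2$ by Lemma A.3. Thus $\widetilde w_\lambda=w_\lambda/P_Nw_\lambda\le2B$ on the sample, and no mass is truncated.

It remains to treat $g=\widetilde w_\lambda$ with $\lambda^*<\lambda\le\widetilde\lambda$. Here $\lambda^*$ is finite. Put
$$w=w_{\lambda^*},\quad z=P_Nw,\quad\overline w=w/z,\quad K=P_N[\overline w\log\overline w],\quad m=P_N(g-b)_+,\quad\overline g=\frac{g\wedge b}{1-m}.$$
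On the sample, $g/\overline w$ is nondecreasing in $r$ and $\overline w\le b$. Hence the sample points where $\overline g\ge\overline w$ form an upper level set of $r$. For a suitable constant $a$, we then have $(\overline g-\overline w)(\log\overline w-a)\ge0$ on the sample. Both $\overline g$ and $\overline w$ average to one, so
$$P_N[\overline g\log\overline g]\ge P_N[\overline g\log\overline w]\ge K.$$
Convexity gives $g\log g\ge(g\wedge b)\log(g\wedge b)+(g-b)_+(1+\log b)$. Averaging, and using $(1-m)\log(1-m)\ge-m$, we obtain
$$\kappa\ge(1-m)K+m\log b.\tag{6}$$

Let $\psi(t)=t\log(B/t)$, which lies in $[0,B]$ for $t\in[0,B]$, and let $y=P_N\psi(w)/z\ge0$. Then $\kappa=\log B-P\psi(w)$ and $K=\log B-y-\log z$. Consequently,
$$\kappa-K=(P_N-P)\psi(w)+(1-z)y+\log z,\qquad \log b-K=\log(6z)+y\ge1+y.$$
Substituting in (6) gives
$$m\le|(P_N-P)\psi(w)|+|1-z|.\tag{7}$$

To bound the variance of $\psi(w)$, we claim that
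$$(\psi(t)-\psi(1))^2\le\frac{CB}{\log(eB)}\,\varphi(t)\qquad\text{for }t\in[0,B].$$
For $t\le e^3$, we have $|\psi(t)-\psi(1)|\le C|t-1|\log(eB)$, and the claim follows from (4) and $\log^3(eB)\le CB$. For $t>e^3$, the left side is at most $\psi(t)^2+\log^2B$. The second term obeys the claimed bound because $\varphi(t)\ge1$. For the first, (4) and $\log(eB)\le\log(et)\log(eB/t)$ give
$$\frac{\psi(t)^2}{\varphi(t)}\le\frac{2B}{\log(eB)}\cdot\frac tB\log^3\frac{eB}t\le\frac{CB}{\log(eB)}.$$

Since $P\varphi(w)=\kappa\le\log B$, the claim gives $\mathrm{Var}_P\,\psi(w)\le CBh(B)$. Bernstein's inequality and (7) now yield $m\le C\Delta_b$. □

*Proof of Theorem 4.1.* Let $\Delta=\Delta_b+\tau$, with $\tau$ from Lemma A.4. We first show that $J_{d'}-J_{\widehat f}\le a_\kappa/2+C\Delta$. We may assume that $\Delta$ is below a small constant, since otherwise this is trivial. Put
$$I_\lambda=P[(w_\lambda-1)r]=J_{d_\lambda}-J_{d_0},\qquad \widetilde I_\lambda=P_N[(\widetilde w_\lambda-1)r].$$
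Algorithm 1 maximizes $\widetilde I_\lambda-\widetilde T_\lambda(f)$.

*Step 1: the objective bounds the improvement from below.* Let $\lambda\le\widetilde\lambda$, $f\in\mathcal D$ and $g=\widetilde w_\lambda\wedge b$. Since $r\in[0,1]$, we have $J_f\ge P[u_fr]\ge P[gr]-P(g-u_f)_+$. By (5) and Lemmas A.3 and A.4,
$$\begin{aligned}J_f-J_{d_0}&\ge P_N[(g-1)r]-\mathrm{TV}(d_0,f)-P_N\Phi(g,f)-C\Delta\\&\ge\widetilde I_\lambda-\widetilde T_\lambda(f)-C\Delta.\end{aligned}\tag{8}$$

*Step 2: the estimates are accurate at $\lambda_0=\lambda^*\wedge\widetilde\lambda$.* Both $w=w_{\lambda_0}$ and $\widetilde w=\widetilde w_{\lambda_0}$ are admissible. We have $z:=P_Nw\ge P_N(w\wedge b)\ge1-C\Delta>0$, so $\widetilde w=w/z$. With $g=\widetilde w\wedge b$,
$$1-\tau\le P_Ng\le Pg+C\Delta\le1/z+C\Delta.$$
Hence $|z-1|\le C\Delta$. It follows that $P|w-g|\le\tau+|1-1/z|\le C\Delta$, while $P_N|\widetilde w-g|\le\tau$. By (5) and Lemma A.3, for all $f\in\mathcal D$,
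$$|\widetilde T_{\lambda_0}(f)-\mathrm{TV}(d_{\lambda_0},f)|\le C\Delta,\qquad|\widetilde I_{\lambda_0}-I_{\lambda_0}|\le C\Delta.\tag{9}$$

*Step 3: little is lost by stopping at $\lambda_0$.* We claim that
$$\widetilde I_{\lambda_0}\ge I_{\lambda^*}-C\Delta.\tag{10}$$
If $\lambda_0=\lambda^*$, this follows from (9). Otherwise $\lambda=\lambda_0=\widetilde\lambda$ is finite and positive, and the empirical constraint is active. Thus $\lambda P_N[\widetilde wr]=\kappa+\log P_Ne^{\lambda r}$. The Donsker–Varadhan inequality gives $\lambda J_{d'}\le\kappa+\log Pe^{\lambda r}$. Subtracting,
$$I_{\lambda^*}-\widetilde I_\lambda\le R:=-\lambda^{-1}\log z+(P_N-P)\rho.$$
If $\lambda\ge1$, then $R\le|\log z|+(P-P_N)\chi_\lambda\le C\Delta$.

If $\lambda<1$, let $x=Pe^{\lambda\rho}$ and $y=P_Ne^{\lambda\rho}=xz$. Both lie in $[e^{-\lambda},e^\lambda]$, and
$$R=\lambda^{-1}\big[(\log x-x)-(\log y-y)\big]+(P-P_N)\chi_\lambda.$$
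On this interval, the derivative of $\log t-t$ is at most $2\lambda$ in absolute value. Hence $R\le2e|1-z|+C\Delta\le C\Delta$, which proves (10).

Now apply (8) at the pair selected by the algorithm, and compare its objective with that of $(\lambda_0,f)$. By (9) and (10),
$$J_{d'}-J_{\widehat f}\le\inf_{f\in\mathcal D}\mathrm{TV}(d_{\lambda_0},f)+C\Delta\le a_\kappa/2+C\Delta.$$

*Step 4: choice of $b$.* If $\kappa<\epsilon$, then $b=e$ and Lemma A.4(i) give $\Delta\le C\epsilon$. Otherwise let $b_0=\kappa/\epsilon\ge1$. We may assume $\mathcal E<1$.

- If $\mathcal E=h(b_0)$, then $\mathcal E=\kappa/\log(eb_0)$. Take $b=e\sqrt{b_0}$ and use Lemma A.4(i). Then $\tau\le2\mathcal E$, $h(b)\le2\mathcal E$ and $b\epsilon=e\kappa/\sqrt{b_0}\le2e\mathcal E$. So $\Delta\le C\mathcal E$.
- Otherwise, $\sqrt{Bh(B)\epsilon}<h(b_0)\le\sqrt{b_0h(b_0)\epsilon}$. This forces $B<b_0$, so $h(b_0)\le h(B)$ and therefore $B\epsilon\le h(B)$. With $b=6B$, Lemma A.4(ii) gives $\Delta\le C\sqrt{Bh(B)\epsilon}=C\mathcal E$.

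Finally, the bracket in (2) equals $(P_N-P)(1-u_f)_+$. By Facts 1 and 2, its absolute value is at most $C\sqrt\epsilon$ uniformly in $f$. Dropping it therefore adds at most $C\sqrt\epsilon$ to the bound. □

For later use, (9), (10) and Step 4 also give, with probability at least $1-\delta/2$,
$$J_{d'}-J_{d_{\lambda_0}}\le C\mathcal E.\tag{11}$$

### A.3. Proofs of Section 4.3

*Proof of Theorem 4.2.* We use Assouad's method and a two-point argument. Both rest on the fact that any test between two laws at KL divergence $K$ has average error probability at least $\max\{\frac12(1-\sqrt{K/2}),\frac14e^{-K}\}$ (Tsybakov, 2009, Chapter 2).

*The mass of the rewarded set.* For $q\in(0,1)$, let $\overline q(q)=\max\{y\le1:\mathrm{kl}(y,q)\le\kappa\}$. This function is concave, by joint convexity of $\mathrm{kl}$, and hence continuous. We claim that some $q\in[\epsilon,1/2]$ satisfies, with $\overline q=\overline q(q)$,
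$$\overline q\le Bq\qquad\text{and}\qquad(\overline q-q)\sqrt{\epsilon/q}\ge\mathcal E/2.\tag{12}$$

If $\overline q(\epsilon)\le B\epsilon$, take $q=\epsilon$. For $t=h(\kappa/\epsilon)/2$,
$$\mathrm{kl}(\epsilon+t,\epsilon)\le(\epsilon+t)\log(1+t/\epsilon)\le t+t\log(e\kappa/\epsilon)\le\kappa,$$
so $\overline q-q\ge t\ge\mathcal E/2$.

Otherwise, since $\overline q(1/2)\le B/2$, continuity gives $q\in(\epsilon,1/2]$ with $\overline q=Bq$. Either $\overline q=1$, or $\kappa=\mathrm{kl}(\overline q,q)\le\overline q\log B$. In both cases $\overline q\ge h(B)$. As $\overline q-q\ge\overline q/2$, we get $(\overline q-q)\sqrt{\epsilon/q}\ge\frac12\sqrt{B\overline q\epsilon}\ge\mathcal E/2$.

*The instances.* Take a single state, so that stationary distributions coincide with policies. Let $k=v-1$ if $v\ge\log(1/\delta)$, and $k=1$ otherwise. Let $\theta$ be a power of 2 in $(\frac1{14}\sqrt{\epsilon/q},\frac17\sqrt{\epsilon/q}]$.

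The actions form $2k$ blocks $E_{j,\pm}$, $j=1,\dots,k$, each of size $n$, where $n$ is a large multiple of $2/\theta$. The distribution $d_0$ spreads mass $q/k$ uniformly on each block. Any remaining mass goes to one further action with reward 0. For $\sigma\in\{\pm\}^k$, let $E_\sigma=\bigcup_jE_{j,\sigma_j}$. The class $\mathcal D$ consists of
$$f_{t,\sigma}=d_0\big(1+t(\mathbf 1_{E_\sigma}-q)\big),\qquad0\le t\le\overline t:=\frac{\overline q-q}{q(1-q)}.$$
These are probability densities, and they include $d_0$. They lie in an affine space of dimension at most $k+1\le v$, so Assumption 4.2 holds.

Draw $\sigma$ uniformly. Give reward 1 to a uniformly random fraction $(1+\theta)/2$ of each block in $E_\sigma$, and to a uniformly random fraction $(1-\theta)/2$ of each other block. All other rewards are 0. Then $P(r=1)=q$, and the tilts in the trust region are $d_0(1+t(r-q))$ for $t\le\overline t$. In particular, $\|d'/d_0\|_\infty=\overline q/q\le B$.

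The sets $\{r=1\}$ and $E_\sigma$ differ on mass $q(1-\theta)$, so $a_\kappa\le\overline tq(1-\theta)$. Suppose that the learner returns $f_{t,\sigma'}$, and let $H$ be the fraction of coordinates where $\sigma'\ne\sigma$. Then
$$J_{d'}=q+\overline tq(1-q),\qquad J_{f_{t,\sigma'}}=q+tq\big(\tfrac{1+\theta}2-q-\theta H\big).$$
Using $q\le1/2$ and (12),
$$J_{d'}-J_{f_{t,\sigma'}}-\frac{a_\kappa}2\ge q\Big[(\overline t-t)\big(\tfrac{1+\theta}2-q\big)+t\theta H\Big]\ge\frac{\overline tq\theta H}2\ge\frac{\mathcal EH}{56}.\tag{13}$$

*Testing.* Consider the auxiliary experiment in which each observed reward is an independent Bernoulli variable with the mean of its block. As $n\to\infty$, repeated actions have vanishing probability, and sampling without replacement approaches sampling with replacement. For large $n$, the joint laws of $\sigma$ and the data in the two experiments are therefore at total variation distance less than $\delta$.

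In the auxiliary experiment, flipping one coordinate of $\sigma$ gives KL divergence
$$N\,\frac{2q}k\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{6Nq\theta^2}k\le\frac{N\epsilon}{8k}.$$

- If $v\ge\log(1/\delta)$, this is at most $1/2$. Then $\mathbb EH\ge1/4$, so $\Pr(H\ge1/8)\ge1/7\ge2\delta$.
- Otherwise it is at most $\frac14\log(1/\delta)$, and $\Pr(H=1)\ge\delta^{1/4}/4\ge2\delta$.

Hence $\Pr(H\ge1/8)>\delta$ in the true experiment, and the same holds for some fixed reward in the family. Inequality (13) completes the proof. □

### A.4. Proofs of Section 4.4

*Proof of Theorem 4.3.* We truncate log-likelihood ratios and bound their variance by a divergence, following an idea of Wong & Shen (1995) and Birgé & Massart (1998); see also Grünwald & Mehta (2020).

*Concentration.* For integers $1\le n,L\le N$, let $\ell_f$ be $\log u_f$ clipped to $[-L,L]$. On the full-measure set $\{r\le r^*\}$, consider the classes $\{w_\lambda\}$ and $\{w_\lambda(\ell_g-\ell_f):f,g\in\mathcal D\}$, both restricted to tilts with $\|w_\lambda\|_\infty\le n$. They have the constant envelopes $G=n$ and $G=2nL$, and covers as in Fact 1 with $V\le Cv$.

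Apply Fact 2 to the subclasses with $PF^2\le4^{-j}G^2$, for $0\le j\le\lceil\log_2N\rceil$, and take a union bound over $j,n,L$. With probability at least $1-\delta/2$, every member $F$ of these classes satisfies
$$|(P_N-P)F|\le C\big(\sqrt{\epsilon_NPF^2}+G\epsilon_N\big),\qquad\epsilon_N=\frac{v\log N+\log(1/\delta)}N.\tag{14}$$
We also assume (11), with $B=\|d'/d_0\|_\infty$.

Fix $f$ and $\beta$. We may suppose that the parenthesis in the theorem is below a small constant. Take
$$n=\lceil\overline B\rceil,\qquad L=\big\lceil\log N+M_\beta(f)\,\overline\epsilon^{-1/\beta}\big\rceil.$$
Then $\sqrt{L\overline\epsilon}$ is at most twice that parenthesis, and in particular $n,L\le N$. Write $w=w_{\widetilde\lambda}$ and $g=\widetilde f$. By (14), $P_Nw\in[1/2,2]$, and $\widetilde w_{\widetilde\lambda}=w/P_Nw$.

*Effect of clipping.* By (1), $P_N[w(\log u_g-\log u_f)]\ge0$. Clipping lowers $\log u_g$ by at most $(Y_f-L)_+$, and raises $\log u_f$ by at most the same amount. Hence
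$$P_N[w(\ell_g-\ell_f)]\ge-2P_N[w(Y_f-L)_+]\ge-4M_\beta(f)^\beta L^{1-\beta}\ge-4L\overline\epsilon.\tag{15}$$
For $\beta=\infty$, the clipping loss is zero and the same conclusion holds.

*Variance.* On $\{w>0\}$, put $t_f=\log w-\ell_f$, and let $D_f=P[wt_f]+e^{-L}$. Define $t_g$ and $D_g$ likewise. Since $e^{\ell_f}\le u_f+e^{-L}$,
$$D_f\ge P[w(t_f-1+e^{-t_f})]\ge\frac{P[w(|t_f|\wedge2L)^2]}{2L+2},$$
where we used $t-1+e^{-t}\ge t^2/(2+|t|)$. The same bound holds for $g$. Also, $|\ell_g-\ell_f|\le(|t_f|\wedge2L)+(|t_g|\wedge2L)$. Therefore
$$P[w^2(\ell_g-\ell_f)^2]\le\overline B(2L+2)\big(\sqrt{D_f}+\sqrt{D_g}\big)^2.$$
Since $D_g-D_f=-P[w(\ell_g-\ell_f)]$, inequalities (14) and (15) give
$$D_g-D_f\le C\sqrt{L\overline\epsilon}\,\big(\sqrt{D_f}+\sqrt{D_g}\big)+CL\overline\epsilon.$$
If $D_g\ge L\overline\epsilon$, dividing by $\sqrt{D_f}+\sqrt{D_g}$ yields
$$\sqrt{D_g}\le\sqrt{D_f}+C\sqrt{L\overline\epsilon}.\tag{16}$$
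If $D_g<L\overline\epsilon$, then (16) is immediate.

*Conclusion.* Using $(\log u_f-L)_+\le u_fe^{-L}$ and $e^{-L}\le1/N$, we have $D_f\le D_{\rm KL}(\widetilde d'\|f)+2\overline\epsilon$.

The density $\overline g=(g+e^{-L}d_0)/(1+e^{-L})$ satisfies $\mathrm{TV}(\overline g,g)\le1/N$. It also satisfies $D_{\rm KL}(\widetilde d'\|\overline g)\le D_g$, because $e^{\ell_g}\le u_g+e^{-L}$. Pinsker's inequality and (16) give
$$J_{\widetilde d'}-J_g\le\mathrm{TV}(\widetilde d',g)\le\sqrt{D_{\rm KL}(\widetilde d'\|f)/2}+C\sqrt{L\overline\epsilon}.$$
Finally, $J_{\widetilde d'}\ge J_{d_{\lambda_0}}\ge J_{d'}-C\sqrt{\overline\epsilon}$ by (11). Multiplying by $2r_{\max}$ proves the theorem. □

*Proof of Proposition 4.2.* Take one state, actions in $[0,1)$, uniform $d_0$, and $r=\mathbf 1_{[0,1/2)}$. Let $f_q$ be the density equal to $2q$ on the left half and $2(1-q)$ on the right half. The tilts are the $f_q$ with $q\ge1/2$. Set $\kappa=\mathrm{kl}(3/4,1/2)$, so that $d'=f_{3/4}$.

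For a small universal $\theta_0$ and a large universal $C_1$, let
$$\theta=\theta_0N^{-\frac{\beta-1}{2\beta}},\qquad\omega=\tfrac12\theta^2e^{-C_1N\theta^2},\qquad g_y=(1-\theta^2)f_{3/4-\theta}+\frac{\theta^2}\omega\mathbf 1_{[y,y+\omega)}.$$
The class is
$$\mathcal D=\{f_q:1/2\le q\le1-\theta_0^2/16\}\cup\{g_y:0\le y\le1/2-\omega\}.$$
Thus $a_\kappa=0$ and $A\le-\log(1-\theta_0^2/16)\le\theta_0^2/8$.

Every function in the pseudo-dimension assumptions behind (3) is a step function with at most four pieces, so these dimensions are universally bounded. Condition (M) holds even with exponent 2. Indeed, $w_\lambda\le2$, $|\log f_q|\le C$ on the class, and
$$P|\log g_y|^2\le C+\omega(C+C_1N\theta^2)^2\le C.$$

Let $\widehat q=P_Nr$. Since $N\theta^2=\theta_0^2N^{1/\beta}$, with probability tending to one we have $|\widehat q-1/2|\le\theta$ and no two samples lie within distance $\omega$. We work on this event.

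The weighted mass $\widetilde q>\widehat q$ of the left half solves $\mathrm{kl}(\widetilde q,\widehat q)=\kappa$. By the implicit function theorem, $|\widetilde q-3/4|\le C\theta$. It follows that $\widetilde d'=f_q$ with $|q-3/4|\le C\theta$, so $\widetilde d'\in\mathcal D$. Each sample in the left half has weight $\widetilde q/\widehat q\in[1,2]$.

In objective (1), any $f_q$ exceeds $f_{3/4-\theta}$ by at most $\mathrm{kl}(\widetilde q,3/4-\theta)\le C\theta^2$, with $C$ independent of $C_1$. If the spike of $g_y$ covers a sample, then $g_y\ge e^{C_1N\theta^2}f_{3/4-\theta}$ at that sample, and $g_y\ge(1-\theta^2)f_{3/4-\theta}$ everywhere. Such a $g_y$ exceeds $f_{3/4-\theta}$ in the objective by at least $(C_1-2)\theta^2$. For large $C_1$, every maximizer is therefore some $g_y$, and
$$J_{d'}-J_{\widetilde f}\ge\theta-\theta^2\ge\theta/2.$$

We have $Y_{\widetilde d'}\le C$ at all samples but one, where $Y_{\widetilde d'}\le C+C_1N\theta^2$. Hence
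$$M_\beta(\widetilde d')\le C+(2/N)^{1/\beta}C_1N\theta^2\le C.$$
For $\beta=1$, the gap is at least $\theta_0/2$, whereas the normalized approximation term of (3) is $\sqrt{A/2}\le\theta_0/4$. □
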